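# Without Log-Concavity, Variety Can Switch Screening On and Off in Any Pattern

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noda and Okada study the allocation of $K$ object types to a continuum of unit-demand agents when screening burns effort. With equal capacities and i.i.d. values whose CDF is log-concave, they show that once no screening is optimal, it stays optimal as $K$ grows. We show that, in the same model without log-concavity, any pattern is possible. For every set $S$ of positive integers, there is one smooth positive density on $(0,1)$ under which no screening is optimal exactly when $K\in S$. The density can be arbitrarily close in total variation to a triangular one. We can also prescribe which of the remaining $K\ge2$ require burned effort for an improvement. Their reduction to one dimension fails for generic densities on $(0,1)$. The gains in our main construction are small. Against payment-free mechanisms, we determine the exact worst-case performance of no screening: $25/27$ with two types, falling to about $0.860$ with many.

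## 1 Introduction

An authority that distributes appointments or housing can let applicants choose in an exogenous order. It can also make them compete by waiting or filing paperwork. Such competition identifies applicants with high values, but the effort is lost. The relevant objective is *residual surplus*, the value of the allocation net of this effort.

Noda and Okada (2024) argue that variety favors the exogenous order. They consider a continuum of agents, $K$ object types in equal supply, and values drawn independently from a distribution $G$. If $\log G$ is concave, the design problem reduces exactly to a single-dimensional problem in each agent's highest value. They deduce that the set of varieties at which no screening is efficient is either empty or of the form $\{K_0,K_0+1,\dots\}$. They also show, by a two-object example, that the reduction can fail without log-concavity.

That example leaves open whether their conclusion about variety needs the assumption. Within the reduced problem, the conclusion holds for every $G$. One might therefore expect it to hold in general, or to fail only in limited ways.

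Our first and main result shows that the model places no restriction on this set. For any set $S$ of positive integers, we construct a smooth $G$ under which no screening is efficient if and only if $K\in S$. No screening can be efficient with one object type and never again, exactly when $K$ is even, or exactly when $K$ is prime. We can also arrange that no payment-free mechanism beats it at any $K$. What switches on and off is then the case for costly screening itself. Throughout, the reduced problem recommends no screening at every $K\ge2$.

The harder half of the proof is exact optimality at the varieties in $S$. It must hold against all multidimensional mechanisms, for a distribution built to reward screening at other varieties. We obtain it from a sufficient condition that compares high- and low-value agents on average, and so tolerates local failures of log-concavity.

Our second result concerns the reduction. For every $K\ge2$ and every capacity, it fails on an open and dense set of densities on $(0,1)$, in total variation. No condition that is robust to changing the values of a small fraction of agents can therefore replace log-concavity.

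Our third result measures what no screening still guarantees. We find its exact worst-case ratio to the best payment-free mechanism for every $K$. We do not determine the corresponding ratio when payments are allowed.

## 2 Related Literature

Hartline and Roughgarden (2008) solve residual-surplus maximization with single-dimensional types. For multiple objects with independent values, recent work gives constant-factor approximations. Goldner, Lundy, and Tsilivis (2026) obtain the factor $2e/(e-1)$ for i.i.d. unit-demand buyers. Cai, Li, and Wu (2026) obtain $3.80$ for submodular buyers. These guarantees do not identify when a simple mechanism is exactly optimal.

The closest paper is Noda and Okada (2024). We take two ideas from it. One is to bound an agent's utility through the incentive constraint of a lower and more nearly indifferent agent. The other is to use a lottery over several objects to attract indifferent agents with high values.

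Tokarski (2026) develops the second idea in a model without payments and characterizes the optimality of pure options by a transport condition. Our sufficient condition belongs to the same family of stochastic-dominance arguments, as do those of Daskalakis, Deckelbaum, and Tzamos (2017) and Haghpanah and Hartline (2021) for revenue. Lahr, Niemeyer, and Pycia (2026) study genericity of complex menus in monopoly pricing. To our knowledge, no earlier work determines which patterns of optimality across $K$ a fixed marginal distribution can generate.

## 3 Continuous Market

### 3.1 Model

A market is a triple $(G,K,m)$. There is a unit mass of agents. Each of $K$ object types has capacity $m/K$, where $m\in(0,1)$. An agent's values $v=(v_1,\dots,v_K)$ are i.i.d. draws from $G$ on $[0,\bar v)$. Unless stated otherwise, $G$ has a finite mean and a positive, continuously differentiable density $g$ on $(0,\bar v)$. Write $M=\max_k v_k$ and $\lambda_K=\mathbb E M$.

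A mechanism specifies Borel allocation probabilities $x(v)\ge0$ and a burned payment $p(v)\ge0$. Let
$$u(v)=v\cdot x(v)-p(v),\qquad Y(v)=\sum_k x_k(v).$$
The mechanism is *feasible* if it satisfies:

- strategy-proofness: $u(v)\ge v\cdot x(v')-p(v')$ for all $v,v'$;
- individual rationality: $u\ge0$;
- unit demand: $Y\le1$;
- the resource constraints: $\mathbb E x_k\le m/K$ for all $k$.

It is *payment-free* if $p\equiv0$. Let $\mathrm{OPT}$ be the supremum of residual surplus $\mathbb Eu$ over feasible mechanisms, and $\mathrm{OPT}^0$ the supremum over payment-free ones.

*No screening* gives every agent her favorite object with probability $m$, free of charge. This is the outcome of serial dictatorship, and it yields $\mathrm{SD}=m\lambda_K$. It is *efficient* if $\mathrm{OPT}=\mathrm{SD}$.

The *reduced problem* assigns only favorite objects. Its value is
$$\mathrm{RED}=\sup\Big\{\mathbb E\int_0^M x(t)\,dt:\ x\text{ nondecreasing},\ 0\le x\le1,\ \mathbb E\,x(M)\le m\Big\},$$
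and $\mathrm{SD}\le\mathrm{RED}\le\mathrm{OPT}$. We use one result of Noda and Okada (2024, Theorem 4): for any $m$, $\mathrm{RED}=\mathrm{SD}$ if and only if $G^K$ is *NBUE*, meaning that $\mathbb E[M-\tau\mid M>\tau]\le\lambda_K$ for all $\tau\in(0,\bar v)$.

### 3.2 Arbitrary Effects of Variety

**Theorem 1 (Every Pattern Occurs).** Let $S\subseteq T$ be sets of positive integers with $1\in T$, and let $\zeta>0$. There is a distribution $G$ with a positive $C^\infty$ density $g$ on $(0,1)$ and $\int_0^1|g(t)-2t|\,dt<\zeta$ such that, for every $K\ge1$ and $m\in(0,1)$:

1. $\mathrm{OPT}=\mathrm{SD}$ if and only if $K\in S$;
2. $\mathrm{OPT}^0=\mathrm{SD}$ if and only if $K\in T$;
3. $\mathrm{RED}=\mathrm{SD}$ whenever $K\ge2$.

The hypotheses on $S$ and $T$ are necessary. We always have $\mathrm{SD}\le\mathrm{OPT}^0\le\mathrm{OPT}$, and with one object type a payment-free mechanism treats all positive values alike. The theorem thus characterizes the possible pairs $(S,T)$. The reduction is exact precisely on $S\cup\{1\}$, so that set is also arbitrary, apart from containing $1$.

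To see the idea, suppose screening should pay at variety $\ell$ only. Add to the density a spike with mass of order $\varepsilon$ and width of order $\sigma$. Offer agents a slightly higher probability of service if they accept a uniformly random object. Two groups take this offer:

- agents whose $K$ values all lie in the spike, with mass of order $\varepsilon^K$;
- agents who are nearly indifferent by accident, with mass of order $\sigma^{K-1}$.

We choose $\sigma$ so that the first group dominates at $K=\ell$ but is negligible at $K<\ell$. We place the spike between $\lambda_\ell$ and $\lambda_{\ell+1}$. Its agents are then worth targeting at $K=\ell$, but have below-average values at $K>\ell$. So at smaller varieties the planner cannot find them, and at larger varieties she does not want to.

To make payments necessary, we add many copies of the spike near zero. Their agents would flood any free offer, but a small ordeal deters them.

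Appendix A shows that no other mechanism escapes this logic, and that the construction works for infinitely many $\ell$ at once. The resulting density need not be bounded near $0$ or $1$.

### 3.3 Scope of the Reduction

**Theorem 2 (Generic Failure of the Reduction).** Fix $K\ge2$ and $m\in(0,1)$. In the space of all probability densities on $(0,1)$ with the $L^1$ metric, the set on which $\mathrm{OPT}>\mathrm{RED}$ is open and dense.

By Baire's theorem, a generic density violates the reduction at all $K\ge2$ and all rational $m$ simultaneously. The reason is that a sharp cluster of high values creates indifferent agents whom the planner can reward at little cost. The conclusion concerns total variation, and we make no claim for finer topologies.

### 3.4 Guarantees without Log-Concavity

Define
$$\gamma_K=\min_{0<q\le1}\big(1-(1-q)^K\big)\Big(1+\frac{(1-q)^K}{Kq}\Big).$$

**Theorem 3 (Sharp Bound without Payments).** In every market, $\mathrm{SD}\ge\gamma_K\,\mathrm{OPT}^0$. For each $K\ge2$ and $m\le1/K$, the infimum of $\mathrm{SD}/\mathrm{OPT}^0$ over $G$ equals $\gamma_K$. Moreover, $\gamma_2=25/27$, and $\gamma_K$ decreases to $\min_{0<a<1}(1-a)(1-a/\log a)\approx0.860$.

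The next observation explains why the gains in Theorem 1 cannot be uniformly large.

**Proposition 1.** If no screening is efficient at variety $K+1$, then $\mathrm{SD}/\mathrm{OPT}\ge K/(K+1)$ at variety $K$. If it is efficient at some variety, then $\mathrm{SD}/\mathrm{OPT}\to1$ as $K\to\infty$, for each fixed $m$.

## 4 Concluding Remarks

Variety has two effects. It raises the average favorite value, which weakens the case for screening. It also makes indifference more informative, which gives the planner a new way to screen. Log-concavity shuts down the second effect. Without it, either effect can prevail at each variety, although the asymptotic case for no screening survives. The exact worst-case ratio of $\mathrm{RED}$ to $\mathrm{OPT}$ remains open.

# Appendix

## A Proof of Theorem 1

We first give a sufficient condition for efficiency of no screening. We then verify it for a class of spiked distributions, construct $G$ within that class, and check each variety.

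### A.1 A Sufficient Condition

Averaging a mechanism over relabelings of the objects preserves feasibility, residual surplus, and the absence of payments. We therefore consider symmetric mechanisms only.

A *menu* is a symmetric, strategy-proof, individually rational pair $(x,p)$ with $x\ge0$ bounded and $p\ge0$. Unit demand and the resource constraints are not imposed. Write $\lambda=\lambda_K$.

**Lemma 1 (Removing the Capacity).** For any $m$, $\mathrm{OPT}=\mathrm{SD}$ if and only if $\mathbb E[u-\lambda Y]\le0$ for every menu. The same holds for $\mathrm{OPT}^0$ and payment-free menus.

*Proof.* The inequality gives $\mathbb Eu\le\lambda m$ for every feasible mechanism. Conversely, suppose a menu violates it. Scale the menu by a small $\theta>0$, and add the favorite object with probability $m-\theta\,\mathbb EY$ at no charge. This is feasible and yields $m\lambda+\theta\,\mathbb E[u-\lambda Y]>m\lambda$. ∎

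Now let $\bar v=1$, $K\ge2$, and $H=G^K$. An agent's *gaps* are the $K-1$ differences between $M$ and her other values. Given $M=t$, they are i.i.d. with CDF
$$F_t(d)=1-\frac{G(t-d)}{G(t)},$$
where $G=0$ on negative numbers. Let $\mathbb E_t$ denote expectation under this law. For a menu, define
$$\omega_s(d)=\frac{u\big(s,(s-d_1)_+,\dots,(s-d_{K-1})_+\big)}{s},\qquad \psi(s)=\mathbb E_s\omega_s,\qquad \Phi(t)=\mathbb E[u-\lambda Y\mid M=t].$$

For a Borel set $A\subseteq(\lambda,1)$, let $Z_A=\int_A(t-\lambda)\,dH$, and put $Z=Z_{(\lambda,1)}$. Since $\lambda$ is the mean of $H$,
$$d\pi(s)=(\lambda-s)\,dH(s)/Z$$
is a probability measure on $(0,\lambda)$.

A *test function* is a continuous, coordinatewise nonincreasing $\omega:[0,1]^{K-1}\to\mathbb R$ that depends on each $d_i$ only through $\min\{d_i,\lambda\}$. Since $u$ is Lipschitz and nondecreasing, $\omega_s$ is a test function for every $s<\lambda$. Call $A$ *selective* if
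$$\int_A(t-\lambda)\big(\mathbb E_t\omega-\mathbb E_s\omega\big)\,dH(t)\le0$$
for every test function $\omega$ and every $s\in(0,\lambda)$. In words, agents with $M\in A$ have larger gaps, on a weighted average, than agents at any level below the mean.

**Lemma 2 (Comparing High and Low Types).** Every menu satisfies
$$\int_0^\lambda\Phi\,dH\le-Z\int\psi\,d\pi.\tag{1}$$
If $A$ is selective and $\pi'$ is a probability measure on $(0,\lambda)$ with $(1-\lambda)\int s^{-1}d\pi'\le1$, then
$$\int_A\Phi\,dH\le Z_A\int\psi\,d\pi'.\tag{2}$$

*Proof.* Nonnegative payments give $u\le MY$. Hence $\Phi(s)\le-(\lambda-s)\psi(s)$, which proves (1).

Take a type $v$ with maximum $t>\lambda$ and gaps $d$. For $0<s<t$, the type $(v-(t-s)\mathbf 1)_+$ can imitate $v$. Therefore
$$s\,\omega_s(d)\ge u(v)-(t-s)Y(v),\tag{3}$$
that is, $\omega_s(d)\ge Y-(tY-u)/s$. Since $tY-u\ge0$ and $t\le1$,
$$(t-\lambda)\int\omega_s(d)\,d\pi'(s)\ge(t-\lambda)Y-(tY-u)=u-\lambda Y.$$
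Integrate over types with $M\in A$ and apply selectivity to each $\omega_s$. ∎

### A.2 Admissible Distributions

The base distribution is
$$G_0(t)=(1-\eta)t^2+\eta\,t(1-\log t).$$
We set $\eta=0$ if $1\in S$, and take a small $\eta\in(0,\zeta/4)$ otherwise. Its density $g_0$ is positive and lies in $L^q(0,1)$ for every finite $q$. Let $\kappa(t)=tg_0(t)/G_0(t)$.

**Lemma 3 (The Base).** For all sufficiently small $\eta\ge0$:

1. $2/3\le\kappa\le2$ and $(\log G_0)''\le-2/9$;
2. $\int_0^1(1-G_0^2)\,ds\ge\frac79$ and $\frac{14}{81}\int_0^{7/9}G_0^2s^{-2}\,ds\le\frac12\int_0^{7/9}G_0^2\,ds$;
3. $G_0(t)^2\le t/3$ for $t\le1/3$.

*Proof.* Put $w=(1-\eta)t^2/G_0(t)\in(0,1]$. Then
$$\kappa=2w+(1-w)\frac{-\log t}{1-\log t}\le2,\qquad t^2(\log G_0)''\le2w-\kappa^2.$$
If $t\le e^{-2}$, then $\kappa\ge2/3+4w/3$, so $\kappa^2-2w\ge2/9$. If $t\ge e^{-2}$ and $\eta$ is small, then $w\ge3/4$, so $\kappa\ge2w\ge3/2$ and $\kappa^2-2w\ge3/4$. This proves part 1.

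At $\eta=0$, the inequalities in part 2 reduce to $4/5>7/9$ and $10/21<1/2$. All the integrals are continuous in $\eta$. Part 3 follows from $G_0(t)\le\sqrt t\,(t^{3/2}+2\eta)$. ∎

Fix a nondecreasing $C^\infty$ function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi=1$ on $[1,\infty)$. A *spike* has a site $c$ and parameters $\varepsilon>0$ and $0<\sigma<\xi$. It multiplies the CDF by
$$\exp\Big(-\varepsilon\Big[1-\varphi\Big(\frac{\log(t/c)}{\sigma}\Big)\Big]\Big).$$
Its *core* is $[c,ce^\sigma]$, its *window* is $[c,ce^\xi]$, and its *margin* is $r=c(e^\xi-e^\sigma)$. Adding a spike lowers the CDF and hence raises every $\lambda_K$.

Call $G$ *admissible* if it is obtained from $G_0$ by at most countably many spikes such that:

- the windows are disjoint subsets of $(0,1)$;
- each compact subset of $(0,1)$ meets finitely many windows;
- $\sum\varepsilon/r^2\le1/9$.

An admissible $G$ is a continuous CDF and is $C^\infty$ on $(0,1)$. Since $\sum\varepsilon\le1/9$, we have $G_0/2\le G\le G_0$ and $g\ge g_0/2$. The function $J=\log(G/G_0)$ is nondecreasing.

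A point of $(0,1)$ is *regular* if it lies in no window. If $t$ is regular, every spike whose core meets $[t-d,t]$ has margin at most $d$. Thus
$$J(t)-J(t-d)\le d^2/9\qquad(0\le d<t).\tag{4}$$
If $t$ lies in a window, the same bound holds for the contribution of all other spikes.

**Lemma 4 (Regular Types Have Larger Gaps).** Let $G$ be admissible, $t$ regular, and $0\le d<s<t$. Then
$$1-F_t(d)\ge\big(1-F_s(d)\big)e^{d(t-s)/9}.$$
In particular, $F_t\le F_s$.

*Proof.* With $L=\log G$, the logarithm of $(1-F_t(d))/(1-F_s(d))$ is
$$L(s)-L(s-d)-L(t)+L(t-d).$$
By Lemma 3, $\log G_0$ contributes at least $2d(t-s)/9$ to this expression. Since $J$ is nondecreasing, its contribution is at least $-(J(t)-J(t-d))$, and also at least $-(J(t)-J(s))$. By (4), it is at least $-\min\{d,t-s\}^2/9\ge-d(t-s)/9$. ∎

**Lemma 5 (Few Types Near Zero).** If $G$ is admissible and $K\ge2$, then $\lambda\ge7/9$ and $(1-\lambda)\int s^{-1}d\pi\le1/2$.

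*Proof.* The first claim follows from $H\le G_0^2$. By Tonelli's theorem,
$$(1-\lambda)\int s^{-1}d\pi=\lambda(1-\lambda)\,\frac{\int_0^\lambda H(s)s^{-2}\,ds}{\int_0^\lambda H(s)\,ds}.$$
The fraction is a weighted average of a decreasing function. It weakly rises when the upper limit is lowered to $7/9$. It weakly rises again when $H$ is replaced by $G_0^2$, because $H/G_0^2$ is nondecreasing. Now use $\lambda(1-\lambda)\le14/81$ and Lemma 3. ∎

Let $z_K=2^{-K-1}\int_0^1G_0^K\,dt$, which decreases in $K$. Write $\|\cdot\|_q$ for the Lebesgue $L^q$ norm.

**Lemma 6 (Undetectable Spikes).** For each $K\ge2$ there is $b_K>0$, depending only on $K$ and $G_0$, with the following property. Suppose that $G$ is admissible, $\lambda$ is regular, and the windows above $\lambda$ have total length at most $z_K/2$. Let $W$ be a union of some of these windows, with
$$\|g\mathbf 1_W\|_K\,\|g\|_K^{K-1}\le b_K.$$
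Then the union of $W$ and the regular points of $(\lambda,1)$ is selective.

*Proof.* Let $\omega$ be a test function. After subtracting a constant, $\omega\ge0$ and $\omega(\lambda,\dots,\lambda)=0$. Lemma 4 gives $\mathbb E_s\omega\ge\mathbb E_\lambda\omega$ for $s<\lambda$, so it suffices to prove the selectivity inequality with $s=\lambda$. Every regular $t>\lambda$ contributes a nonpositive amount, again by Lemma 4.

We first quantify this slack. Write $z=z_K$, and note that $1-\lambda=\int_0^1H\,dt\ge2z$. Take a regular $t>1-z$, so that $t-\lambda\ge z$. For $d<\lambda$, we have $1-F_t(d)\ge G_0(z)/2$. Lemma 4 then gives
$$F_\lambda(d)-F_t(d)\ge\big(1-F_t(d)\big)\big(1-e^{-dz/9}\big)\ge\alpha d,\qquad\alpha=\frac{zG_0(z)}{36}.$$

Cap a draw from $F_t$ at $\lambda$, and move mass $\alpha\lambda$ from the atom at $\lambda$ uniformly onto $(0,\lambda)$. By the last display, the atom is large enough, and the resulting law still stochastically dominates $F_\lambda$.

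Perform this move independently in each coordinate. It never lowers $\omega$. With probability $(\alpha\lambda)^{K-1}$ all coordinates move, and $\omega$ rises from zero to its value at a uniform point of $[0,\lambda]^{K-1}$. By monotonicity, the mean of that value is at least $\|\omega\|_1$. Hence
$$\mathbb E_\lambda\omega-\mathbb E_t\omega\ge(\alpha/2)^{K-1}\|\omega\|_1.$$

The regular points above $1-z$ have total length at least $z/2$. On them, $H'\ge2^{-K}\min_{[7/9,1]}(G_0^K)'>0$. The regular points therefore contribute at most $-Kb_K\|\omega\|_1$ to the selectivity integral, for some $b_K>0$ that depends only on $K$ and $G_0$.

The contribution of $W$ is at most
$$\int_W\mathbb E_t\omega\,dH=K\int_{[0,1]^{K-1}}\omega(y)\int_Wg(t)\prod_{i=1}^{K-1}g(t-y_i)\,dt\,dy\le K\|g\mathbf 1_W\|_K\|g\|_K^{K-1}\|\omega\|_1,$$
by Hölder's inequality. The total is nonpositive. ∎

### A.3 Construction

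We use a gliding-hump induction, in which each stage is too small to undo the earlier ones. Start with $G^{(1)}=G_0$ and the tolerance $\rho_1=\zeta/2$. Stage $\ell\ge2$ defines an admissible $G^{(\ell)}$ with finitely many spikes, and a tolerance $\rho_\ell>0$.

If $\ell\in S$, put $G^{(\ell)}=G^{(\ell-1)}$ and $I_\ell=\varnothing$. Otherwise, write $\lambda_K^-$ for the mean of $M$ under $G^{(\ell-1)}$ at variety $K$. Make the following choices.

- Place a *signal* spike at a site $h\in(\lambda_\ell^-,\lambda_{\ell+1}^-)$. Call its window $I_\ell$.
- If $\ell\notin T$, put $P=0$.
- If $\ell\in T$, choose $P>0$ smaller than $h-\lambda_\ell^-$, than $1/\ell$, and than all earlier sites. Place $n\ge3\,(2/G_0(P/2))^\ell$ *decoy* spikes at distinct sites in $(P/2,P)$.

All new spikes share the parameters
$$\varepsilon,\qquad\sigma=\varepsilon^{(2\ell-1)/(2\ell-3)},\qquad\xi=\varepsilon^{1/3}.$$
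In the following limits, $\varepsilon\to0$ with all other choices fixed. The exponent ensures that
$$\frac\sigma\varepsilon\to0,\qquad\frac{\sigma^{\ell-1}}{\varepsilon^\ell}=\frac{\varepsilon^{\ell-1}}{\sigma^{\ell-2}}=\varepsilon^{1/(2\ell-3)}\to0.\tag{5}$$

**Lemma 7 (One Stage).** Let $\ell\notin S$. Then $\|g^{(\ell)}-g^{(\ell-1)}\|_{\ell-1}\to0$. For small $\varepsilon$, there is a menu for $\ell$ object types, payment-free if $\ell\notin T$, such that under $G^{(\ell)}$ at variety $\ell$,
$$\mathbb E[u-\lambda Y]>0,\qquad\lambda<h,\qquad Z_{I_\ell}<Z/2.\tag{6}$$

*Proof.* The new density is $(1+O(\varepsilon))g^{(\ell-1)}$ plus a term of size $O(\varepsilon/\sigma)$ on a set of length $O(\sigma)$. The first claim follows from (5). The last two inequalities in (6) follow because the densities converge in $L^1$ and $I_\ell$ shrinks to a point.

Put $\beta=(h-P-\lambda_\ell^-)/2$ and $\delta=2\sigma/\beta$. For small $\varepsilon$, we have $h-P-\lambda\ge\beta$. Offer two options:

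- one unit of the favorite object, for free;
- $(1+\delta)/\ell$ units of every object, for the payment $\delta P$.

Let $V$ be the agent's average value. The advantage of the second option is $\Delta=(1+\delta)V-\delta P-M$, and she takes it on the event $C=\{\Delta>0\}$. Since $\mathbb EM=\lambda$,
$$\mathbb E[u-\lambda Y]=\mathbb E\big[(\Delta-\lambda\delta)\mathbf 1_C\big].$$

Let $B$ be the event that all $\ell$ values lie in the signal core. On $B$, we have $M-V\le\sigma$, so $\Delta-\lambda\delta\ge\delta\beta-\sigma=\sigma$. In particular, $B\subseteq C$. Also, $\Pr(B)\ge(\varepsilon G_0(h)/2)^\ell$.

On $C$, we have $M-V<\delta(V-P)$. Thus $M>P$, and every value exceeds $M(1-\ell\delta)$. For small $\varepsilon$, no value then lies in a decoy core, and all log-values are within $2\ell\delta$ of one another. On $C\setminus B$, some value therefore lies outside all new cores.

Outside the new cores, the density of a log-value is bounded independently of $\varepsilon$. Each new core has probability $O(\varepsilon)$. An interval of radius $2\ell\delta$ in log-values thus has probability $O(\delta)$ unless it meets a new core. That happens for a set of centers of length $O(\delta)$, and the probability is then $O(\varepsilon)$. Conditioning on a value outside the new cores and using (5),
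$$\Pr(C\setminus B)=O\big(\delta^{\ell-1}+\delta\varepsilon^{\ell-1}\big)=o(\varepsilon^\ell).$$
Hence $\mathbb E[u-\lambda Y]\ge\sigma\Pr(B)-\delta\Pr(C\setminus B)>0$ for small $\varepsilon$. ∎

For $\ell\notin S$, fix $\varepsilon$ small enough that Lemma 7 applies and the following hold.

- All windows are disjoint, and the new decoy windows lie in $(P/2,P)$.
- $I_\ell$ lies strictly below $\lambda_{\ell+1}^-$ and has length at most $2^{-\ell}z_\ell$.
- The new spikes add at most $2^{-\ell}/9$ to $\sum\varepsilon/r^2$.
- For every $1\le K<\ell$,
$$\|g^{(\ell)}-g^{(\ell-1)}\|_K+\|g^{(K)}\mathbf 1_{I_\ell}\|_K\le2^{-\ell}\rho_K.\tag{7}$$

Disjointness is possible because earlier signal windows lie between $7/9$ and $\lambda_\ell^-$, earlier decoy windows lie below $1/2$, and $P$ lies below all earlier sites. The third requirement is possible because each new margin is of order $\varepsilon^{1/3}$.

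Finally, whether or not $\ell\in S$, choose $\rho_\ell\in(0,1]$ with
$$\rho_\ell\big(\|g^{(\ell)}\|_\ell+1\big)^{\ell-1}\le b_\ell.$$
If $\ell\notin S$, also require that (6), with the same menu and window, hold for every density within $L^1$ distance $\rho_\ell$ of $g^{(\ell)}$. This is possible because the inequalities are strict and all integrands are bounded.

Let $G$ contain the spikes of all stages. Signal sites tend to $1$ and decoy windows tend to $0$, so $G$ is admissible. The densities $g^{(\ell)}$ converge pointwise to $g$. Put $W_K=\bigcup_{\ell>K}I_\ell$. Summing (7) and applying Fatou's lemma gives
$$\|g-g^{(K)}\|_K+\|g^{(K)}\mathbf 1_{W_K}\|_K\le\rho_K\qquad(K\ge1).$$
Consequently, $\int_0^1|g(t)-2t|\,dt\le\rho_1+2\eta<\zeta$, and (6) holds under $G$ for every $\ell\ge2$ outside $S$. Moreover,
$$\|g\mathbf 1_{W_K}\|_K\,\|g\|_K^{K-1}\le b_K\qquad(K\ge2).\tag{8}$$

### A.4 Verification

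Fix $K\ge2$. All decoy windows lie below $1/2$. For $\ell<K$, the window $I_\ell$ lies strictly below $\lambda_K$, since adding spikes only raises means. For $\ell\ge K$, it lies strictly above $\lambda_\ell\ge\lambda_K$, by (6).

Thus $\lambda=\lambda_K$ is regular, and the windows above it have total length at most $\sum_{\ell\ge K}2^{-\ell}z_\ell\le z_K/2$. By (8) and Lemma 6, the set
$$A=(\lambda,1)\setminus I_K$$
is selective.

**The case $K\in S$.** Here $A=(\lambda,1)$. Lemma 5 allows $\pi'=\pi$ in (2). Adding (1) and (2) gives $\mathbb E[u-\lambda Y]\le0$ for every menu. By Lemma 1, $\mathrm{OPT}=\mathrm{OPT}^0=\mathrm{SD}$.

**The case $K\notin S$.** By (6) and Lemma 1, $\mathrm{OPT}>\mathrm{SD}$. If $K\notin T$, the improving menu is payment-free, so $\mathrm{OPT}^0>\mathrm{SD}$.

**Payment-free menus when $K\in T\setminus S$.** For such a menu, $u$ is homogeneous of degree one. Use the notation of stage $K$. For $y\in[0,\xi]$ and a decoy site $c$, put
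$$t=he^y,\qquad s=ce^y,\qquad a=t-\lambda\le2/9.$$
We claim that
$$\Phi(t)\le(t-\lambda)\psi(s).\tag{9}$$

By (3) and homogeneity, a type with maximum $t$ and gaps $d$ satisfies $u-\lambda Y\le a\,\omega_a(d)=a\,\omega_s(sd/a)$. So it suffices to show that $F_t(d)\le F_s(sd/a)$ for scalar $d\in[0,a)$. With $L=\log G$, this reads
$$L(t)-L(t-d)\le L(s)-L\big(s(1-d/a)\big).$$

The signal spike contributes no more to the left side than the decoy at $c$ contributes to the right, because they have the same shape in logarithms and $d/t\le d/a$. By Lemma 3 and the remark after (4), the remaining terms on the left total at most
$$2d/\lambda+d^2/9\le(18/7+1/9)d\le3d.$$
On the right, the base alone contributes at least $\frac23\,d/a\ge3d$. This proves (9).

Split the measure $(t-\lambda)\,dH$ on $I_K$ into $n$ equal parts, and move one part to each decoy window by $he^y\mapsto ce^y$. Call the resulting measure $\nu$. By (9),
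$$\int_{I_K}\Phi\,dH\le\int\psi\,d\nu.\tag{10}$$

At either point $\tau\in\{s,t\}$, the density of $H$ in the coordinate $y$ is
$$KH(\tau)\Big(\kappa(\tau)+\frac\varepsilon\sigma\varphi'(y/\sigma)\Big).$$
We have $\kappa(t)\le3\kappa(s)$ and $t-\lambda\le2/9\le\lambda-s$. The density of $\nu$ with respect to $Z\pi$ is therefore at most $3/(nH(P/2))$, which is at most $1$ by the choice of $n$.

Hence $\pi'=(Z\pi-\nu)/Z_A$ is a probability measure. Since $Z_A>Z/2$ by (6), we have $\pi'\le2\pi$, so Lemma 5 allows $\pi'$ in (2). Adding (1), (2), and (10) gives $\mathbb E[u-\lambda Y]\le0$. Thus $\mathrm{OPT}^0=\mathrm{SD}$.

**The reduced problem and $K=1$.** NBUE at $\tau$ is equivalent to
$$\int_0^\tau(1-H)\,dt\ge\lambda H(\tau).$$
Suppose that $\lambda\ge2/3$ and that $H(\tau)\le\tau/3$ on $[0,1/3]$. For $\tau\le1/3$, the left side is at least $8\tau/9$, so the inequality holds. For $\tau\ge1/3$, NBUE holds because $M-\tau\le2/3$.

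By Lemmas 3 and 5, these suppositions hold for all $K\ge2$, which proves part 3. They also hold for $K=1$ when $\eta=0$, since then $G(t)\le t^2$. When $\eta>0$, we have $G(\tau)/\tau\to\infty$ as $\tau\to0$, so NBUE fails at $K=1$. At $K=1$ we always have $\mathrm{OPT}=\mathrm{RED}$ and $\mathrm{OPT}^0=\mathrm{SD}$. This completes the proof. ∎

## B Other Proofs

### B.1 Proof of Theorem 2

A small $L^1$ change in the density changes surplus and resource use by small amounts, uniformly over mechanisms. Scaling down allocations and payments restores feasibility. Hence $\mathrm{OPT}$ and $\mathrm{RED}$ are continuous, and the set is open.

For denseness, start from any bounded density. Choose $\tau<1$ with $\Pr(M>\tau)<m/2$, and $h\in((1+\tau)/2,1)$. Mix in an arbitrarily small atom at $h$, preserving $\Pr(M>\tau)<m/2$. The reduced value $R$ of this distribution satisfies
$$R\le m\tau+\mathbb E(M-\tau)_+<mh.$$

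By Helly's theorem, an optimal reduced rule $x$ exists. After raising its floor if necessary, $\mathbb Ex(M)=m$. Hence $x_h=x(h)>0$. Put $f(t)=\int_0^tx$ and $p_h=hx_h-f(h)$. Let $M_2$ be the second-highest value, and let $q=\Pr(M=M_2=h)>0$. We add an option that splits its probability equally between the agent's two best objects.

*Case $p_h=0$.* Then $x\ge x_h$ on $(0,1)$, so $x_h\le m<1$. Offer total probability $x_h+\delta$ for free. Surplus rises by at least $\delta hq$. A type that weakly prefers the new option has $M-M_2\le2\delta/x_h$, an event of probability $q+o(1)$. Each such type uses at most $\delta$ more. After rescaling to capacity $m$, surplus is at least $R+\delta q(h-R/m)+o(\delta)$.

*Case $p_h>0$.* Offer total probability $x_h$ for the payment $p_h-\delta$. Surplus rises by at least $\delta q$. A type that weakly prefers this option, and would use more by taking it, satisfies
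$$M<h,\qquad x(M)<x_h,\qquad\int_M^h\big(x_h-x(t)\big)\,dt\le\delta,\qquad M-M_2\le2\delta/x_h.$$
The first three conditions confine $M$ to a set of length $o(1)$. Since $(M,M_2)$ has a bounded density on $\{M<h\}$, these types have probability $o(\delta)$. After rescaling, surplus is at least $R+\delta q+o(\delta)$.

In either case, fix $\delta$ so that the gain is strictly positive. Now spread the atom uniformly over $[h-\sigma,h]$ and keep the menu. As $\sigma\to0$, its surplus converges. Its resource use is asymptotically at most the bound used above, because $x$ is nondecreasing and we counted the closed set of all types that weakly prefer the new option.

The new reduced value is at most $R+\sigma$. Indeed, if $x'$ is feasible for the spread distribution, then $t\mapsto x'((t-\sigma)_+)$ is feasible for the distribution with the atom and loses at most $\sigma$. Hence $\mathrm{OPT}>\mathrm{RED}$ for small $\sigma$. ∎

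### B.2 Proof of Theorem 3

Take a symmetric feasible payment-free mechanism, and let $\bar x=\sup_{v,k}x_k(v)$. By symmetry and strategy-proofness, $u\ge\bar xM$. Since $u\le MY$, we have $Y\ge\bar x$ almost surely. For every $\theta>0$, considering $M>\theta$ and $M\le\theta$ separately gives
$$u-\theta Y=\sum_kx_k(v_k-\theta)\le\bar x\Big[\sum_k(v_k-\theta)_+-(\theta-M)_+\Big].$$
By continuity, choose $\theta\in(0,\bar v)$ so that $K\,\mathbb E(v_1-\theta)_+$ and $\mathbb E(\theta-M)_+$ have a common value $D$. Taking expectations gives $\mathrm{OPT}^0\le\theta m$.

Let $q=1-G(\theta)$ and $a=(1-q)^K$. Then $D\le\theta a$. Concavity of $z\mapsto1-(1-z)^K$ gives $\mathbb E(M-\theta)_+\ge D(1-a)/(Kq)$. Since $1-a\le Kq$,
$$\lambda_K=\theta-D+\mathbb E(M-\theta)_+\ge\theta-\theta a\Big(1-\frac{1-a}{Kq}\Big)=\theta(1-a)\Big(1+\frac a{Kq}\Big)\ge\gamma_K\theta.$$
This proves the bound.

For tightness, fix $q\in(0,1)$, and let $U$ have a smooth density with compact support in $(0,1)$. Let each value be *high*, equal to $1-\varepsilon U$, with probability $q$, and equal to $e^{-U/\varepsilon}$ otherwise. Mix in the uniform distribution with weight $\varepsilon$ to make the density positive.

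Fix $\beta\in(0,1/K)$. For each $j$, let an agent choose any $j$ objects and receive $(1-\beta)^{j-1}$ units of each, for free. As $\varepsilon\to0$, with probability tending to one, an agent with $j\ge1$ high values chooses exactly those objects. An agent with none chooses a single object, since $M_2/M\to0$ in probability. Letting $\varepsilon\to0$ and then $\beta\to0$ gives
$$\mathbb Eu\to Kq,\qquad\mathbb EY\to Kq+(1-q)^K,\qquad\lambda_K\to1-(1-q)^K.$$
Because $1\le Y\le K$, scaling the menu by $m/\mathbb EY$ is feasible when $m\le1/K$. The ratio of $\mathrm{SD}$ to its surplus converges to the expression that defines $\gamma_K$.

For $K=2$, that expression is $(2-q)(1+q^2)/2$, with minimum $25/27$ at $q=1/3$. For fixed $a=(1-q)^K$, the quantity $Kq=K(1-a^{1/K})$ increases to $-\log a$. This gives the monotonicity and the limit. ∎

### B.3 Proof of Proposition 1

Running a mechanism for $K$ types on a uniformly random $K$-subset of $K+1$ types is feasible and preserves surplus. If no screening is efficient at $K+1$, then $\mathrm{OPT}$ at $K$ is at most $m\lambda_{K+1}\le m\lambda_K(K+1)/K$.

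For the second claim, bounded support is immediate, since $\mathrm{OPT}\le m\bar v$ and $\lambda_K\to\bar v$. Suppose the support is unbounded and no screening is efficient at $K_0$. Then $G^{K_0}$ is NBUE, so
$$\mathbb E(v_1-\tau)_+\le\lambda_{K_0}\big(1-G(\tau)^{K_0}\big)\le C\big(1-G(\tau)\big),\qquad C=K_0\lambda_{K_0}.$$
Fix $N>0$, and for $K>N$ define $\tau_K$ by $K(1-G(\tau_K))=N$. Then $\tau_K\to\infty$, and
$$\mathrm{OPT}\le m\tau_K+CN,\qquad\mathrm{SD}\ge m\tau_K(1-e^{-N}).$$
Let $K\to\infty$ and then $N\to\infty$. ∎
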